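# Analysis of the Number of BP Iterations for Zigzag Cycles of Non-Binary LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nozaki, Kasai and Sakaniwa showed that a zigzag cycle of weight $s$ over $\mathbb F_{2^m}$ with a primitive cycle parameter attains the error probability $P_*$ of a repetition code of length $sm$, in the limit of many belief propagation iterations. No labels do better. We ask how many iterations this takes.

For a single cycle of odd weight on the Gaussian channel, we find the exact number for every labeling and bit representation. A primitive parameter needs $(s(2^m-1)-1)/2$ iterations. For infinitely many $m$, a non-primitive parameter with a matched bit representation needs fewer than $3sm/4$. At fixed weight and noise level, every labeling needs $\Omega(m)$ iterations even to come within a constant factor of $P_*$.

On any fixed symmetric channel with sub-Gaussian log-likelihood ratio, almost all primitive labelings need $\Omega(m^2/\ln m)$ iterations to come within a constant factor. At low noise, the underlying error bound extends to cycles with tree-like surroundings inside LDPC codes. The gain of the new labels extends as well if the nearby variable nodes have degree at least three.

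## I. Introduction

Low-density parity-check (LDPC) codes go back to Gallager [1], and their decoding over $\mathbb F_q$, $q=2^m$, by belief propagation (BP) was studied by Davey and MacKay [2]. Good non-binary codes have many variable nodes of degree two. A cycle through $s$ such nodes, and through no other variable node, is a *zigzag cycle of weight $s$*. Short zigzag cycles cause an error floor.

The labels of a zigzag cycle determine a *cycle parameter* $\beta\in\mathbb F_q^*$. Poulliat et al. [3] choose $\beta\neq1$, so that the cycle supports no nonzero codeword. Nozaki, Kasai and Sakaniwa [4] showed that a primitive $\beta$ is optimal for BP over memoryless binary-input output-symmetric (MBIOS) channels. The cycle is then eventually decoded exactly when its $sm$ log-likelihood ratios (LLRs) have a positive sum. Its error probability is
$$P_*=\Pr(Z_1+\dots+Z_{sm}\le0).$$
They proposed to expurgate short cycles with non-primitive parameters, and they bounded the error floor from below by summing $P_*$ over cycles.

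The same authors later found that matrix labels give the same floor [5], and they lowered the floor by modifying the decoder [6]. For binary ensembles, Montanari [7] computed the asymptotic floor, and Mori et al. [8] treated finitely many iterations on the erasure channel. The limit of BP on a single loop is described in [9], [10]. To our knowledge, the number of iterations that non-binary labels need to reach $P_*$ has not been determined.

In this paper, we keep the BP decoder unchanged and show how far the design of [4] can be improved in this respect.

1. On the additive white Gaussian noise (AWGN) channel, we classify the labelings of a single cycle that attain $P_*$, in the limit and after $\ell$ iterations (Theorem 1). For infinitely many $m$, including $4$, $6$ and $8$, the fastest ones use a different bit representation and a parameter that [4] expurgates.
2. On the AWGN channel, every labeling needs $\Omega(m)$ iterations to come within a constant factor of $P_*$ (Theorem 2). Our construction attains this order for infinitely many $m$.
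3. For sub-Gaussian LLRs, large $m$ and $\ell\le m^2$, almost all primitive labelings have error probability at least $cP_*\exp(cm/\sqrt{\ell\ln2\ell})$ (Theorem 3). For $\ell<sm/2$ and almost all bit representations, this exponent is tight up to the logarithm and a constant.
4. We carry these comparisons to cycles inside LDPC codes at low noise (Theorems 4 and 5). For a bounded, sufficiently large number of iterations, the zigzag terms in the bound of [4] grow by a power of $q$ (Corollary 3).

The upper bounds concern the symbols on the cycle, at an iteration chosen for its weight. We do not bound errors elsewhere in the code.

Section II fixes notation. Section III gives the classification and the construction. Section IV proves the lower bounds for a single cycle. Section V treats cycles inside LDPC codes.

## II. Preliminaries

Throughout, $m\ge2$, $s\ge2$, $d=sm$ and $L=2\ell+1$. The weight $s$ and the channel are fixed unless stated otherwise. Positive constants $c,C,c_1,\dots$ may depend on them, but not on $m$ or $\ell$.

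### A. Channel Model

A *bit representation* maps $x\in\mathbb F_q$ to $(\operatorname{Tr}(b_1x),\dots,\operatorname{Tr}(b_mx))$, where $b_1,\dots,b_m$ is a basis over $\mathbb F_2$. Every linear representation has this form. We read traces as the integers 0 and 1, and put $\chi(x)=(-1)^{\operatorname{Tr}x}$.

The bits are sent over an MBIOS channel. By symmetry, we may take the transmitted word to be zero. We assume that the LLR $Z$ of a bit is not almost surely zero and that $\mathbb Ee^{cZ^2}<\infty$ for some $c>0$. This covers the binary symmetric channel (BSC) and the AWGN channel, but not the erasure channel. For AWGN of variance $v$, we have $Z\sim\mathcal N(2/v,4/v)$ and $P_*=Q(\sqrt{d/v})$, where $Q$ is the Gaussian tail function.

Let $B_\theta=\mathbb Ee^{-\theta Z}$ and $B=B_{1/2}<1$. Weighting the law of $Z$ by $e^{-Z/2}/B$ gives the *tilted* law, whose expectation we denote by $\tilde{\mathbb E}$. This law is even and sub-Gaussian, so $\tilde{\mathbb E}e^{uZ}\le e^{\tau^2u^2/2}$ for some $\tau$ and all $u$. Put $\kappa=\tilde{\mathbb E}|Z|$.

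Let $S$ be the sum of $d$ independent LLRs. For any function $\delta$ of them and any event $\mathcal F$, a change of measure gives
$$\Pr(S\le\delta,\ \mathcal F)\le B^d\,\tilde{\mathbb E}\big[e^{\delta/2}\mathbf 1_{\mathcal F}\big].\tag{1}$$
The Bahadur–Rao theorem [11] gives
$$cB^d/\sqrt d\le\Pr(S\le0)\le CB^d/\sqrt d.\tag{2}$$

### B. BP Decoder on a Zigzag Cycle

We use the sum-product decoder with the flooding schedule, as in [4]. At iteration 0, each variable node sends its channel likelihood vector. A check node convolves its other incoming messages, after permuting them by the edge labels. A variable node multiplies its channel vector by its other incoming messages. The *belief* $D_k^{(\ell)}$ of node $k$ is the product of its channel vector and all its incoming messages at iteration $\ell$.

The *zigzag cycle code* has a single zigzag cycle as its Tanner graph. Its checks read $x_{k+1}=\gamma_kx_k$, with indices modulo $s$. Let $\beta=\prod_k\gamma_k$, and let $\sigma$ be the order of $\beta$, which is odd. The labeling $(\gamma_k)$ is *primitive* if $\sigma=q-1$.

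Unroll the cycle by setting $\eta_0=1$, $\eta_{t+1}=\gamma_t\eta_t$ and $a_{t,i}=b_i\eta_t$ for $t\in\mathbb Z$. Then $a_{t+s,i}=\beta a_{t,i}$. Extend the LLRs $Z_{t,i}$ with period $s$, and let $S$ be their sum over one period. The belief is a product of $L$ channel vectors, so
$$\ln\frac{D_k^{(\ell)}(0)}{D_k^{(\ell)}(\eta_kx)}=\Delta_k^{(\ell)}(x):=\sum_{t=k-\ell}^{k+\ell}\sum_{i=1}^mZ_{t,i}\operatorname{Tr}(a_{t,i}x).\tag{3}$$

We call $\{k-\ell,\dots,k+\ell\}$ the *window*. Index the $d$ bits of the cycle by $j$. Suppose bit $j$ occurs $n_j$ times in (3), and let $\mathcal A_j$ be the multiset of the corresponding elements $a_{t,i}$. Then
$$\Delta_k^{(\ell)}(x)=\sum_j\omega_j(x)Z_j,\qquad \omega_j(x)=\frac12\Big(n_j-\sum_{a\in\mathcal A_j}\chi(ax)\Big).\tag{4}$$
Characters are linearly independent, so the function $\omega_j$ determines $\mathcal A_j$. Summing (3) over $k$ and $x$ gives
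$$\sum_{k=1}^s\sum_{x\in\mathbb F_q}\Delta_k^{(\ell)}(x)=\frac q2LS.\tag{5}$$

### C. Error Events

A symbol is *correct* if 0 is the unique maximizer of its belief, and *wrong* otherwise. The cycle is *decoded* when all its symbols are correct.

Let $P_\ell$ be the probability that the zigzag cycle code is not decoded at iteration $\ell$. Let $P_{\le\ell}$ be the probability that it is decoded at none of the iterations $0,\dots,\ell$. The second quantity accounts for early stopping. By (5), decoding requires $S>0$. Hence, for all labels,
$$P_*\le P_{\le\ell}\le P_\ell.$$

## III. Condition for Successful Decoding in Finitely Many Iterations

In this section, we determine when the necessary condition $S>0$ is also sufficient.

**Definition 1.** A zigzag cycle is *aligned* if all the $a_{t,i}$ lie in one coset of the group $\langle\beta\rangle$. Equivalently, every $\gamma_k$ and every $b_i/b_1$ is a power of $\beta$.

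For an aligned cycle, let $w(x)$ count the elements $a$ of this coset with $\operatorname{Tr}(ax)=1$. The coset contains the basis $a_{t,1},\dots,a_{t,m}$ for every $t$. Therefore
$$1\le\sum_i\operatorname{Tr}(a_{t,i}x)\le w(x)\qquad(x\ne0).\tag{6}$$

**Theorem 1.** Consider a zigzag cycle code, and let the LLR vector range over $\mathbb R^d$.

(a) Every vector with $S>0$ is decoded at all sufficiently late iterations if and only if the cycle is aligned.

(b) Every vector with $S>0$ is decoded at some iteration $\ell'\le\ell$ if and only if
$$\text{the cycle is aligned},\qquad s\text{ is odd},\qquad 2\ell+1\ge s\sigma.\tag{7}$$
In that case $\ell'=(s\sigma-1)/2$ always works.

(c) If (7) fails, there is a nonempty open set of vectors with $S>0$ such that $\min_{k,x}\Delta_k^{(\ell')}(x)<0$ for every $\ell'\le\ell$.

In particular, on the AWGN channel, $P_{\le\ell}=P_*$ if and only if (7) holds.

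*Proof.* (a) Let $w_j(x)$ count the elements $a\in a_j\langle\beta\rangle$ with $\operatorname{Tr}(ax)=1$. As $\ell\to\infty$,
$$\Delta_k^{(\ell)}(x)=\frac{L}{s\sigma}\sum_jw_j(x)Z_j+O(1).$$
For an aligned cycle the sum equals $w(x)S$, which is positive for $x\ne0$. Otherwise two of the cosets differ, so $w_j(x)$ depends on $j$ for some $x$. Then $S>0>\sum_jw_j(x)Z_j$ on a nonempty open set.

(b), (c) Suppose (7) holds. A window of length $s\sigma$ makes every $\mathcal A_j$ equal to the whole coset. Hence $\Delta_k^{(\ell')}(x)=w(x)S$ at $\ell'=(s\sigma-1)/2$.

For the converse, define the closed cones
$$K_{\ell'}=\{Z:\Delta_k^{(\ell')}(x)\ge0\text{ for all }k,x\}.$$
It suffices to prove (7) under the assumption that $K_0\cup\dots\cup K_\ell$ contains $\{S>0\}$.

The union is closed, so it also contains the hyperplane $H=\{S=0\}$. By (5), $K_{\ell'}\cap H$ is the common kernel of the linear forms $\Delta_k^{(\ell')}(x)$. A real vector space is not a finite union of proper subspaces. So for some $\ell'\le\ell$ this kernel is $H$, and each of these forms is a multiple of $S$.

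Fix this $\ell'$ and any $k$. By (4), all the multisets $\mathcal A_j$ coincide. They have a common size $n$, and $2\ell'+1=sn$. Thus $s$ is odd. Since $\mathcal A_j\subseteq a_j\langle\beta\rangle$, the cycle is aligned.

Now take the first two bits of one symbol and equate the sums of the elements of their multisets. This gives
$$(b_1+b_2)(1+\beta+\dots+\beta^{n-1})=0.$$
Hence $\beta^n=1$, so $n\ge\sigma$ and (7) follows. ∎

Let $\sigma_m$ be the least odd integer modulo which 2 has order $m$.

**Corollary 1.** Let $s$ be odd. On the AWGN channel, the least number of iterations that attains $P_*$, over all labelings and bit representations, is $(s\sigma_m-1)/2$. Every primitive labeling needs exactly $(s(q-1)-1)/2$.

*Proof.* If the cycle is aligned, a coset of $\langle\beta\rangle$ spans $\mathbb F_q$. So $\mathbb F_2(\beta)=\mathbb F_q$, which means that 2 has order $m$ modulo $\sigma$.

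Conversely, given such a $\sigma$, choose $\beta$ of order $\sigma$ and put $b_i=\beta^{i-1}$. These elements form a basis. Any powers $\gamma_k$ of $\beta$ with product $\beta$ give an aligned cycle. Finally, primitive labelings are always aligned. ∎

We have $\sigma_m\ge m+1$. Since 2 is a primitive root modulo every power of 3, we can take $\sigma=3m/2$ whenever $m=2\cdot3^e$. There is no gain when $2^m-1$ is prime. Table I lists some values.

**Table I.** Iterations needed to attain $P_*$ exactly, for $s=3$ on the AWGN channel.

| $m$ | 4 | 6 | 8 | 10 | 12 |
|---|---|---|---|---|---|
| $\sigma_m$ | 5 | 9 | 17 | 11 | 13 |
| Primitive labels | 22 | 94 | 382 | 1534 | 6142 |
| Optimal labels | 7 | 13 | 25 | 16 | 19 |

The construction loses little for even weights.

**Corollary 2.** Let the cycle be aligned and $\ell=\lfloor s\sigma/2\rfloor$. Then $P_\ell=P_*$ if $s$ is odd or the channel is a BSC. In all cases, $P_\ell\le Cm^{3/2}P_*$.

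*Proof.* Theorem 1 covers odd $s$. Put $Z_{\max}=\max_j|Z_j|$. The window has at most one position beyond a full period, so (6) gives
$$\Delta_k^{(\ell)}(x)\ge w(x)(S-Z_{\max}).\tag{8}$$
On a BSC with $s$ even, $S$ is an even multiple of $Z_{\max}$, so $S>0$ suffices. In general, (1) gives $P_\ell\le B^dd\,\tilde{\mathbb E}e^{|Z|/2}$. Now apply (2). ∎

**Discussion 1.** The bits in [4] are the coefficients of $x$ in the basis $1,\alpha,\dots,\alpha^{m-1}$, with $\alpha$ primitive. The first bit of $\alpha x$ is then the last bit of $x$, so $b_m/b_1=\alpha$. For this representation, only primitive labelings are aligned. The rule of [4] is therefore necessary as well as sufficient there, and any improvement of the exact iteration count must change the representation.

The representation in Corollary 1 is the dual basis of Berlekamp's multiplier [12], in which multiplication by $\beta$ shifts a register. The cycle then behaves like a binary cycle of length $sm$, while $\beta\ne1$ still excludes nonzero codewords.

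## IV. Lower Bounds for Zigzag Cycle Codes

Theorem 1 concerns exact equality with $P_*$. In this section, we bound the size of the loss.

### A. Arbitrary Labels

The following proof applies Plotkin-type averaging to Wiberg's AWGN pseudo-weight [13].

**Theorem 2.** On the AWGN channel of variance $v$, for all labelings and bit representations and all $L\le sm$,
$$P_\ell\ge P_*\exp\frac{s(sm-L)}{2v(s+L)}.$$
In particular, $P_\ell=O(P_*)$ requires $\ell=\Omega(m)$.

*Proof.* Fix $k$, and let $x$ be uniform on $\mathbb F_q$. The sum $\sum_j\omega_j(x)$ consists of $L$ Hamming weights of uniform $m$-bit words. By the triangle inequality in mean square,
$$\mathbb E_x\Big(\sum_j\omega_j\Big)^2\le\frac{L^2m(m+1)}4.$$
Two nonzero linear functionals are both 1 with probability at least $1/4$. Since $\sum_jn_j=mL$,
$$\mathbb E_x\sum_j\omega_j^2\ge\sum_j\frac{n_j(n_j+1)}4\ge\frac m4\Big(\frac{L^2}s+L\Big).$$
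So some $x\ne0$ satisfies
$$\frac{(\sum_j\omega_j(x))^2}{\sum_j\omega_j(x)^2}\le d':=\frac{(m+1)sL}{s+L}.$$
For this $x$, we have $\Pr(\Delta_k^{(\ell)}(x)<0)\ge Q(\sqrt{d'/v})$. The claim follows because $Q(u)e^{u^2/2}$ is decreasing and $d-d'=s(sm-L)/(s+L)$. ∎

### B. Primitive Labels

For $\ell\ge1$, define
$$g=\frac m{\sqrt{\ell\ln2\ell}}.$$

**Theorem 3.** The following hold for all sufficiently large $m$.

(a) Fix any bit representation and $1\le\ell\le m^2$. All but a fraction $2^{-m/3}$ of the primitive labelings satisfy
$$P_{\le\ell}\ge c\,P_*e^{cg}.$$

(b) Fix any primitive labeling and $3\le L\le sm$. All but a fraction $2^{-m/3}$ of the bit representations satisfy
$$P_\ell\le P_*e^{Cm/\sqrt\ell}.$$

Thus typical primitive labels need $\Omega(m^2/\ln m)$ iterations to come within a constant factor of $P_*$, even with early stopping. For $m=2\cdot3^e$ and $\ell=\lfloor3sm/4\rfloor$, they are worse than the labels of Section III by a factor $\exp(\Omega(\sqrt{m/\ln m}))$.

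We need two lemmas. Fix $K>\kappa$. Choose $z_0,\pi_0>0$ so that $|Z|\ge z_0$ has tilted probability greater than $\pi_0$. Call an LLR vector *regular* if, for each symbol $k$,
$$\sum_i|Z_{k,i}|\le Km\qquad\text{and}\qquad\#\{i:|Z_{k,i}|\ge z_0\}\ge\pi_0m.$$

**Lemma 1.** There are $c_1,c_2>0$ such that, for large $m$ and $0\le\delta\le c_1m$,
$$\Pr(S\le\delta,\ Z\text{ regular})\ge c_2P_*e^{c_2\delta}.$$

*Proof.* Take $c_1$ small. By the Chernoff bound, irregular vectors have tilted probability at most $e^{-c_1m}$. By (1) and (2), they contribute at most $B^de^{-c_1m/2}=o(P_*)$ to $\Pr(S\le\delta)$.

Put $u=\lfloor\delta/(2\mathbb E|Z|)\rfloor\le d/2$. By Markov's inequality, the first $u$ LLRs sum to at most $\delta$ with probability at least $1/2$. By (2), the others sum to at most 0 with probability at least $cB^{-u}P_*$. These events are independent, and the claim follows. ∎

Define
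$$f_k^{(\ell)}(x)=\sum_{t=k-\ell}^{k+\ell}\sum_iZ_{t,i}\chi(a_{t,i}x),$$
so that $2\Delta_k^{(\ell)}(x)=f_k^{(\ell)}(0)-f_k^{(\ell)}(x)$. The next proof combines the root counting used for small-bias spaces [14] with the moment method for the covering radius [15].

**Lemma 2.** There is $c_3>0$ such that the following holds for large $m$, any bit representation and $1\le\ell\le m^2$. For all but a fraction $2^{-m/3}$ of the primitive labelings, every regular $Z$ satisfies
$$\max_xf_k^{(\ell')}(x)\ge c_3m\sqrt{\frac{2\ell'+1}{\ln2\ell}}\qquad\text{for all }k\text{ and all }\ell'\le\ell.\tag{9}$$

*Proof.* First, we exclude short linear dependencies. Put $u=\log_2(4L)$ and $r=m/(4u)$. Call a labeling *good* if no nonempty set of at most $r$ pairs $(t,i)$, within a window of length $L$, has $\sum a_{t,i}=0$.

Fix such a set in the window starting at $t_1$. Then $\eta_{t_1}^{-1}\sum a_{t,i}$ is a polynomial in $\gamma_1,\dots,\gamma_s$ of degree less than $L$. It is nonzero, because different $t$ give monomials of different degrees and the $b_i$ are independent over $\mathbb F_2$. By the Schwartz–Zippel lemma, it vanishes on a fraction at most $L/(q-1)$ of all labelings.

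The primitive labelings form a fraction $\varphi(q-1)/(q-1)\ge1/m$, since $q-1$ has fewer than $m$ prime factors. Each of the $s$ windows contains at most
$$(eLm/r)^r=(4euL)^r\le(4L)^{2r}=2^{m/2}$$
sets. So the fraction of primitive labelings that are not good is at most $s2^{m/2}Lm/(q-1)\le2^{-m/3}$.

Next, fix a good labeling and a regular $Z$, and write $f=f_k^{(\ell')}$. Let $p$ be the largest integer with $2p+1\le r$ and $p\le\pi_0m$. Then $p\ge cm/\ln2\ell$.

For uniform $x$, the moments $M_n=\mathbb E_xf^n$ with $n\le2p+1$ are those of a sum with independent signs. The odd ones vanish. Let $J$ count the terms of $f$ with $|Z_{t,i}|\ge z_0$. Then $J\ge\pi_0m(2\ell'+1)\ge p$, and
$$M_{2p}\ge\binom Jp\frac{(2p)!}{2^p}z_0^{2p}\ge\Big(\frac{Jpz_0^2}4\Big)^p.$$
Let $F=\max f$. It is positive, because $M_1=0$ and $f\not\equiv0$. We have
$$0\le\mathbb E_x\big[(F-f)(F+f)^2f^{2p-2}\big]=F^3M_{2p-2}-FM_{2p}.$$
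Since $M_{2p-2}\le M_{2p}^{1-1/p}$, this gives $F^2\ge M_{2p}^{1/p}\ge Jpz_0^2/4$, which proves (9). ∎

*Proof of Theorem 3.* (a) Take a good labeling and a regular $Z$. If the cycle is decoded at iteration $\ell'\le\ell$, each $f_k^{(\ell')}$ is maximal at 0. Since $\sum_kf_k^{(\ell')}(0)=(2\ell'+1)S$, inequality (9) gives
$$S\ge\frac{sc_3m}{\sqrt{L\ln2\ell}}.$$
So for a small constant $c_4$, no regular vector with $S\le c_4g$ is decoded by iteration $\ell$. Apply Lemma 1 with $\delta=c_4g$.

(b) Put $n=\lceil L/s\rceil\le m$ and $\xi_j(x)=\sum_{a\in\mathcal A_j}\chi(ax)$. First draw the $b_i$ independently and uniformly from $\mathbb F_q$, and fix $k$ and $x\ne0$.

The elements $1,\beta,\dots,\beta^{m-1}$ are linearly independent. So $\xi_j(x)$ is a sum of at most $n$ independent signs, and $\mathbb Ee^{\xi_j^2/(4n)}\le\sqrt2$. The $m$ variables $\xi_j$ of one symbol are independent. Their squares sum to more than $8nm$ with probability at most $(\sqrt2e^{-2})^m\le4^{-m}$.

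The $b_i$ form a basis with probability greater than $1/4$. By a union bound, all but a fraction $4s^22^{-m}$ of the bases satisfy $\|\xi(x)\|^2\le8nd$ for all $k$ and all $x\ne0$.

For such a basis, put $\xi_j'=\xi_j+n-n_j$, so that $\|\xi'\|^2\le16nd$. An error implies
$$nS\le Y:=\max_{k,\,x\ne0}\langle\xi'(x),Z\rangle.$$
By (1) and Jensen's inequality,
$$P_\ell\le B^d\,\tilde{\mathbb E}e^{Y/(2n)}\le B^d\big(\tilde{\mathbb E}e^{Y/\sqrt n}\big)^{1/(2\sqrt n)}\le B^d\big(sq\,e^{8\tau^2d}\big)^{1/(2\sqrt n)}.$$
Now use (2). The factor $\sqrt d$ is absorbed because $m/\sqrt\ell\ge c\sqrt m$. ∎

## V. Analysis of Error Floors

Inside an LDPC code, the checks of a zigzag cycle receive noisy messages from other symbols. BP is not an optimal decoder, so one cannot assume that revealing those symbols helps it. We therefore treat these messages explicitly.

### A. Arbitrary Tanner Graphs

**Theorem 4.** Fix $\ell$ and any labeled Tanner graph containing a zigzag cycle that violates (7). There is $\epsilon>0$ such that the following holds on the AWGN channel for all sufficiently small $v$. With probability at least $e^{\epsilon/v}P_*$, the cycle has a wrong symbol at every iteration $0,\dots,\ell$.

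*Proof.* Take a vector $z$ from Theorem 1(c). Let the received word $y^*$ equal $\varepsilon z$ on the cycle and $+1$ elsewhere.

The belief of a value at the root of a computation tree is proportional to the sum of $\exp(-2\operatorname{cost}/v)$ over tree codewords with that root value [13]. The cost is the sum of the received values over the nonzero bits. For small $\varepsilon$, a tree codeword that is nonzero at a copy of an outside symbol costs at least $1/2$. All other tree codewords cost at most $1/4$.

The latter codewords split into independent parts: the unrolled cycle through the root, and the remaining copies of cycle symbols. So the least costs for the root values $\eta_kx$ and 0 differ by $\varepsilon\Delta_k^{(\ell')}(x)$, evaluated at $z$. For each $\ell'\le\ell$, one of these differences is negative.

These strict inequalities hold uniformly on a small ball around $y^*$. For small $v$, they force the stated errors throughout the ball. The ball has probability at least $\exp(-(\|y^*-\mathbf1\|^2+o(1))/(2v))$. For small $\varepsilon$,
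$$\|y^*-\mathbf1\|^2=d-2\varepsilon\sum_jz_j+\varepsilon^2\|z\|^2<d.$$
Since $P_*\le e^{-d/(2v)}$, the theorem follows. ∎

### B. Cycles with Tree-Like Surroundings

We return to a fixed channel. Consider Tanner graphs with variable degrees at least 2 and check degrees at most $d_c$.

**Definition 2.** A zigzag cycle is *$(h,\ell)$-separated* if both of the following hold:

- The nodes within distance $2\ell$ of it span no other cycle.
- All variable nodes off the cycle and within distance $2h$ of it have degree at least 3.

The second condition is empty for $h=0$. Put
$$\epsilon_\theta=\ln2-(d_c-1)\ln(1+B_\theta).$$
Constants may now also depend on $d_c$ and $h$, but not on the graph or its size.

**Theorem 5.** Let a zigzag cycle be $(h,\ell)$-separated. Give the edges off the cycle independent uniform labels, and let $m$ be sufficiently large.

(a) Suppose $2^h\epsilon_\theta>\theta\kappa$ for some $\theta\in(0,1]$. Give the cycle a uniformly random primitive labeling. There is a constant $\ell_0$ such that, for any bit representation and $\ell_0\le\ell\le m^2$,
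$$\Pr(\text{all symbols of the cycle are wrong at iteration }\ell)\ge cP_*e^{cg}.$$

(b) Suppose $(1+B)^{d_c-1}<2$, and $h$ is at least a constant depending only on $s$, $d_c$ and the channel. If the cycle is aligned and $\ell=\lfloor s\sigma/2\rfloor$, then
$$\Pr(\text{some symbol of the cycle is wrong at iteration }\ell)\le Cm^{3/2}P_*.$$

For a message $\Psi$, write
$$R_\theta(\Psi)=\sum_{x\ne0}\big(\Psi(x)/\Psi(0)\big)^\theta.$$
Let $\nu_k^{(t)}$ be the convolution of the messages that the $k$-th check of the cycle receives from outside at iteration $t$. If there are none, it is the point mass at 0. Put $\Lambda=\max_k\sum_i|Z_{k,i}|$.

The first lemma shows that reliable outside messages disturb only the ends of the window.

**Lemma 3.** Let $t_0<\ell$. Suppose $R_1(\nu_k^{(t)})\le e^{-(t+1)(\Lambda+1)}$ for all $k$ and $t_0\le t<\ell$. Then the beliefs in the full graph satisfy
$$\Big|\ln\frac{D_k^{(\ell)}(0)}{D_k^{(\ell)}(\eta_kx)}-\Delta_k^{(\ell)}(x)\Big|\le2+2\sum_{\ell-t_0\le|t-k|\le\ell}\ \sum_i|Z_{t,i}|\operatorname{Tr}(a_{t,i}x).$$

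*Proof.* Let $\psi_t(x)$ be the message leaving position $k-\ell+t$ in the forward direction at iteration $t$, evaluated at $\eta_{k-\ell+t}x$. Let $C_t(x)$ be the channel vector there, in the same coordinates. Up to normalization,
$$\psi_0=C_0,\qquad\psi_{t+1}=C_{t+1}\cdot(\nu_t*\psi_t),$$
where $\nu_t$ is one of the $\nu^{(t)}_{k'}$ with its argument rescaled. Put
$$\Gamma_t(x)=\sum_{u=k-\ell}^{k-\ell+t}\sum_i|Z_{u,i}|\operatorname{Tr}(a_{u,i}x)\le(t+1)\Lambda.$$

We have $|\ln\psi_t(y+x)-\ln\psi_t(y)|\le\Gamma_t(x)$ for all $x,y$. This follows by induction, because convolution preserves such an inequality and each channel factor adds one term to $\Gamma_t$. Hence, for $t_0\le t<\ell$,
$$1\le\frac{(\nu_t*\psi_t)(x)}{\nu_t(0)\psi_t(x)}\le1+R_1(\nu_t)e^{(t+1)\Lambda}\le1+e^{-(t+1)}.$$
Together, these convolutions change $\ln(\psi_\ell(0)/\psi_\ell(x))$ by less than 1.

Both $\ln(\psi_{t_0}(0)/\psi_{t_0}(x))$ and the corresponding part of (3) have modulus at most $\Gamma_{t_0}(x)$. So this side of the window contributes an error of at most $1+2\Gamma_{t_0}(x)$. The other side is symmetric. ∎

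The second lemma uses a Bhattacharyya-type recursion, a standard tool for non-binary ensembles [16].

**Lemma 4.** In the setting of Theorem 5, let $0<\theta\le1$, $K>0$ and $2^h\epsilon_\theta>\theta K$. For every $A>0$ there is a constant $t_0$ such that, for large $m$, with probability at least $1-e^{-Am}$,
$$R_1(\nu_k^{(t)})\le e^{-(t+1)(Km+1)}\qquad\text{for all }k\text{ and }t_0\le t<\ell.$$
This event is independent of the labels and LLRs of the cycle.

*Proof.* For $t<\ell$, the message $\nu_k^{(t)}$ is computed on a tree off the cycle. This proves the independence.

A channel vector has $\mathbb ER_\theta=R_0:=(1+B_\theta)^m-1$. Subadditivity of $u\mapsto u^\theta$ gives
$$1+R_\theta(\Psi*\Psi')\le(1+R_\theta(\Psi))(1+R_\theta(\Psi')).$$
Suppose the inputs of a check have $\mathbb ER_\theta\le R_0y$ with $y\le1$. Its output $\Phi$ then satisfies
$$\mathbb ER_\theta(\Phi)\le(1+R_0y)^{d_c-1}-1\le(q-1)\zeta y,$$
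where
$$\zeta=\frac{(d_c-1)(1+B_\theta)^{m(d_c-1)}}{q-1}=e^{-m(\epsilon_\theta+o(1))}<1.$$

The uniform label on the outgoing edge gives $\mathbb E(\Phi(x)/\Phi(0))^\theta\le\zeta y$ for each $x\ne0$. A variable node therefore replaces $y$ by at most $\zeta y$, and by at most $(\zeta y)^2$ if its degree is at least 3. Starting from $y=1$, we obtain
$$\mathbb ER_\theta(\nu_k^{(t)})\le q\,\zeta^{2^h(t-h)}\qquad(t\ge h).$$
Since $R_1^\theta\le R_\theta$, Markov's inequality bounds the probability of a violation at $(k,t)$ by
$$q\,\zeta^{2^h(t-h)}e^{\theta(t+1)(Km+1)}\le e^{(C-ct)m}.$$
Sum over $k$ and $t\ge t_0$, with $t_0$ large. ∎

*Proof of Theorem 5.* (a) Choose $K>\kappa$ with $2^h\epsilon_\theta>\theta K$, and take $A=1$ in Lemma 4. Consider three independent events:

- The labeling of the cycle is good.
- The event of Lemma 4 holds.
- $Z$ is regular and $S\le c_4g$.

By Lemmas 1, 2 and 4, they occur together with probability at least $cP_*e^{cg}$.

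On these events, $f_k^{(\ell)}(0)\le Lc_4g/s+sKm$ for each $k$. If $c_4$ is small, (9) gives an $x$ with
$$\Delta_k^{(\ell)}(x)\le-\frac{c_3m}4\sqrt{\frac L{\ln2\ell}}+sKm.$$
The error term in Lemma 3 is at most $2+4(t_0+1)Km$. Once $\ell$ exceeds a constant, we get $D_k^{(\ell)}(\eta_kx)>D_k^{(\ell)}(0)$. This holds for every $k$.

(b) Choose $K$ so large that $\Pr(\Lambda>Km)\le B^d$ for all $m$. Require $2^h\epsilon_{1/2}>K/2$, and apply Lemma 4 with $\theta=1/2$ and $A=s\ln(1/B)$. We have $\ell\ge sm/2>t_0$ for large $m$. So Lemma 3 applies outside an event of probability $2B^d$.

Combining it with (6) and (8), we get for $x\ne0$
$$\ln\frac{D_k^{(\ell)}(0)}{D_k^{(\ell)}(\eta_kx)}\ge w(x)\big(S-(4t_0+5)Z_{\max}-2\big).$$
By (1), the bracket is nonpositive with probability at most $eB^dd\,\tilde{\mathbb E}e^{(4t_0+5)|Z|/2}$. Now apply (2). ∎

### C. Code Ensembles

Let $(\lambda,\rho)$ be a degree distribution pair with bounded degrees, no variable nodes of degree one, and $\mu=\lambda'(0)\rho'(1)>0$. Draw a Tanner graph of length $N$ without stopping sets of weight below $s_{\rm g}$. Then draw uniform labels subject to the rule of [4]: zigzag cycles of weight below $s_{\rm c}$ are primitive. The rule can be met with probability tending to one, and otherwise we label arbitrarily.

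Fix $s_{\rm g}\le s<s_{\rm c}$. The bound of [4] attributes $\frac12\mu^sP_*$ wrong symbols per block to the zigzag cycles of weight $s$.

**Corollary 3.** Assume one of the following:

- $\lambda'(0)<1$ and $(1+B)^{d_c-1}<2$.
- The channel is AWGN with $v\le v_0(d_c)$, for a suitable $v_0(d_c)>0$. This case includes the $(2,d_c)$-regular ensembles.

Let $m$ be large and $\ell_0\le\ell\le m^2$. For all sufficiently large $N$, the expected number of wrong symbols at iteration $\ell$ on zigzag cycles of weight $s$ is at least
$$c\,\mu^sP_*\exp\Big(\frac{cm}{\sqrt{\ell\ln2\ell}}\Big).$$
The constants may depend on $(\lambda,\rho)$.

*Proof.* We check the hypothesis of Theorem 5(a). In the first case, take $\theta=1/2$ and $h$ large. In the second, take $h=0$ and $\theta=v^{3/4}$. As $v\to0$, we have $B_\theta=e^{-2\theta(1-\theta)/v}\to0$ and $\theta\kappa\le2v^{1/4}\to0$.

We now use the standard local structure of the configuration model; see [17]. The numbers of zigzag cycles of bounded weights converge to independent Poisson variables, with mean $\mu^s/(2s)$ at weight $s$. With probability tending to one, these cycles are far from all other short cycles. Their surroundings converge to branching trees.

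The number of $(h,\ell)$-separated cycles of weight $s$ thus has limiting mean $p_h\mu^s/(2s)$. Here $p_h$ does not depend on $\ell$ or $m$. We have $p_0=1$, and $p_h>0$ for every $h$ when $\lambda'(0)<1$. Apply Theorem 5(a) to each such cycle. ∎

## VI. Conclusion

The limiting error probability in [4] cannot be lowered by relabeling a zigzag cycle, but for infinitely many fields it can be reached much sooner. We classified the labelings that reach it on the AWGN channel and found the least number of iterations for odd weights. For those fields, the cost of coming within a constant factor is $\Theta(m)$ with optimal labels and $\Omega(m^2/\ln m)$ with typical primitive labels. The gap persists for separated cycles inside LDPC codes, under the hypotheses of Theorem 5.

Two questions remain open. For fixed $\ell$ and large $m$, Theorems 2 and 3 place the best possible value of $\ln(P_\ell/P_*)$ on the AWGN channel between the orders $m/\ell$ and $m/\sqrt\ell$. We also do not know whether aligned labels of small order help in short codes, where cycles lie close together.
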